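\documentclass[10pt,aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{Elementary Proof of Exponential Forgetting in Chaotic Quantum Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cao, Xia, and Li showed that, under a decorrelation hypothesis, the
performance of a quantum reservoir with a Gaussian-unitary-ensemble
Hamiltonian obeys a bound that shrinks by a factor $1/2+o(1)$ per step of
delay. Their proof uses a fourth-order Haar integral, four spectral form
factors, and asymptotics of the eigenvalue density. Here we prove the full
theorem without these tools. Memory retention is at most the purity left by
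one evolved product state. A count of pairs of basis vectors bounds this
purity by a return probability, and one integration by parts bounds the
return probability. The argument holds at every dimension $d$ and time $t>0$,
and gives the explicit retention bound $1/2+4/d+1/t^2$. We also include a
short proof of the companion no-go theorem for free fermions.
\end{abstract}

\maketitle

\paragraph*{Introduction.---}
Quantum reservoir computing stores a time series in the state of a fixed
quantum system and learns from it by linear regression~\cite{fujii,ortega}.
Simulations place the best performance near the onset of quantum
chaos~\cite{pena,xia,kobayashi}. Cao, Xia, and Li~\cite{cao} recently gave two
theorems that help to explain this. The first, whose proof is by far the
longer, shows that reservoirs drawn from the Gaussian unitary ensemble (GUE)
forget exponentially fast under a decorrelation hypothesis. The second shows
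that free fermions cannot learn certain products of present and past inputs.

The difficulty of the first theorem lies in one estimate: on average, a cycle
retains at most a fraction $1/2+o(1)$ of a squared memory difference.
Reference~\cite{cao} evaluates this fraction by fourth-order Haar
integration~\cite{collins,oliviero}, which is a sum over $(4!)^2$ pairs of
permutations. The result involves four spectral form factors. These are
controlled by a variance bound, pointwise asymptotics of the eigenvalue
density~\cite{garoni}, an $L^1$ convergence argument, and the
Riemann--Lebesgue lemma. Exact results on subsystem purity under GUE evolution
use the same Haar integral~\cite{vinayak,chernowitz}. A later recursion for
reservoir memory, due to Wang~\cite{wang}, concerns a different ensemble, in
which a Haar unitary acts on the memory alone.

In this Letter, we replace that calculation with three short inequalities,
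obtained by following a single vector instead of an operator. We average only
over spheres, and we take no limits. The only results quoted without proof are
the textbook GUE pair correlation, which Ref.~\cite{cao} also uses, and the
ladder relation of the harmonic oscillator. The outcome is the full forgetting
theorem with an explicit error term. We then treat the free-fermion theorem,
so that both theorems are covered.

\paragraph*{Quantum reservoir computing.---}
We adopt the model of Ref.~\cite{cao}. There are $N\geq2$ qubits, split into an
input qubit $A$ and a memory $\bar A$. Put $d=2^N$ and $n=d/2$. The inputs
$u_k\in[0,1]$ are independent and identically distributed (i.i.d.), and
$\rho_{\rm in}(u)$ is the projector onto
$\sqrt{1-u}\,|0\rangle+\sqrt u\,|1\rangle$. With one unitary
$U=\e^{-\ii Ht}$ used at all steps,
\begin{equation}
 \rho_k=U[\rho_{\rm in}(u_k)\otimes\Tr_A\rho_{k-1}]U^\dagger .
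 \label{eq:update}
\end{equation}
As in Ref.~\cite{cao}, the process is taken to be causal and stationary:
$\rho_k$ is a function of $U$ and $(u_k,u_{k-1},\ldots)$, the same for every
$k$. The input average at fixed $U$ is written $\E_{\rm in}$, and
$\|\cdot\|_2$ is the Hilbert--Schmidt norm.

The features are $x_{k,i}=\Tr(O_i\rho_k)$, where the $O_i$ are Hermitian and
$\Tr(O_iO_j)=\delta_{ij}$. Let $\Sigma$ be their covariance matrix. For a
target $y_k$ of variance $\sigma_y^2\in(0,\infty)$, let
$c_i=\operatorname{Cov}(x_{k,i},y_k)$. Ridge regression with penalty
$\lambda>0$ selects the weights $K_\lambda\bm c$, where
$K_\lambda=(\Sigma+\lambda I)^{-1}$. Its performance, one minus the normalized
mean-squared error, is
\begin{equation}
 P_\lambda=\bm c^{\mathsf T}(K_\lambda+\lambda K_\lambda^2)\bm c/\sigma_y^2 .
 \label{eq:performance}
\end{equation}

\paragraph*{Chaotic regime: forgetting from one evolved state.---}
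Draw $H$, independently of the inputs, from the GUE with density proportional
to $\exp[-(d/2)\Tr H^2]$, and write $\E_H$ for this average. Fix a delay
$\tau\geq1$. Let $\rho'_l$ be the states of a second run, in which
$u_{k-\tau}$ alone is replaced by an independent copy. We include this copy in
$\E_{\rm in}$ and set $\E=\E_H\E_{\rm in}$. The influence of the replaced input
and its ensemble mean are
\begin{equation}
 \mathcal I_\tau(U)=\tfrac12\E_{\rm in}\|\rho_k-\rho_k'\|_2^2,\qquad
 \overline{\mathcal I}_\tau=\E_H\mathcal I_\tau(U).
\end{equation}

The memories of the two runs differ by the traceless Hermitian operators
$\Delta_j=\Tr_A(\rho_{k-\tau+j}-\rho'_{k-\tau+j})$. A shared input $u$ acts on
such a difference through
$\Phi_{u,U}(\Delta)=\Tr_A[U(\rho_{\rm in}(u)\otimes\Delta)U^\dagger]$. For
fixed $\Delta\neq0$, the retention factor and its mean are
\begin{equation}
 q_U(\Delta)=\frac{\E_u\|\Phi_{u,U}(\Delta)\|_2^2}{\|\Delta\|_2^2},\quad
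 \bar q_t(\Delta)=\E_Hq_U(\Delta),
\end{equation}
where $\E_u$ averages one fresh input. Both are set to zero at $\Delta=0$. The
effective decorrelation approximation (EDA) of Ref.~\cite{cao} at step $j$ is
the hypothesis
\begin{equation}
 \bigl|\E\{\|\Delta_j\|_2^2[q_U(\Delta_j)-\bar q_t(\Delta_j)]\}\bigr|
 \leq\varepsilon_{\rm EDA}\,\E\|\Delta_j\|_2^2,
 \label{eq:eda}
\end{equation}
with $\varepsilon_{\rm EDA}$ independent of $j$ and tending to zero as
$d\to\infty$. Finally, let $\mathcal F$ be generated by the inputs $u_l$ with
$l\leq k$ and $l\neq k-\tau$. A lag-$\tau$ innovation target is one for which
$\E_{\rm in}[y_k\mid\mathcal F]=\E_{\rm in}y_k$.

\begin{theorem}[GUE forgetting with an explicit rate]
\label{thm:gue}
Suppose that Eq.~\eqref{eq:eda} holds for $0\leq j\leq\tau-2$. For all $t>0$
and $\lambda>0$, every lag-$\tau$ innovation target satisfies
\begin{equation}
 \E_HP_\lambda\leq\frac{2\overline{\mathcal I}_1}{\lambda}
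 \left[\frac12+\frac4d+\frac1{t^2}+\varepsilon_{\rm EDA}\right]^{\tau-1}.
 \label{eq:main}
\end{equation}
\end{theorem}

For $t\geq\sqrt d$, the bracket is at most
$1/2+5/d+\varepsilon_{\rm EDA}=1/2+o(1)$. This is Theorem~1 of
Ref.~\cite{cao}, with the same hypotheses and prefactor.

To see the mechanism, apply $U$ to one pure product state. Let $p$ be the mean
purity of the resulting memory state, and let $s$ be the probability of
returning to the initial state. Then
\begin{equation}
 \bar q_t\leq p,\quad
 p\leq\frac12+\frac3{2d}+\E_Hs,\quad
 \E_Hs\leq\frac2d+\frac1{t^2}.
 \label{eq:chain}
\end{equation}
Complete proofs are given in the Supplemental Material below.

The first inequality starts from a symmetry argument that Ref.~\cite{cao} uses
to show that $\bar q_t$ does not depend on $\Delta$. We observe that it
expresses $\bar q_t$ as $p$ minus an overlap of two states, which is
nonnegative. A link of this kind between contraction and purity is familiar
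from the unitarity of a channel~\cite{wallman}. The second inequality holds
because the evolved vector is isotropic in the directions orthogonal to the
initial one, a symmetry noted for unitary Brownian motion in
Ref.~\cite{nechita}. This lets us use the random-phase counting of Giraud,
Martin, and Georgeot~\cite{giraud}; see also Ref.~\cite{viola}. The third rests
on the classical fact that the derivative of the GUE density is a product of
two Hermite functions~\cite{haagerup}, which we rederive in one line. The
passage from retention to performance follows Ref.~\cite{cao}, except that the
sharp ridge envelope proved there is not needed.

\paragraph*{Free endpoint: reflection of the current input.---}
Let $m_1,\ldots,m_{2N}$ be the Jordan--Wigner Majorana operators, with $A$
ordered first. An operator is quadratic if it is a real combination of $I$ and
the $\ii m_am_b$ with $a<b$. Put $z_k=u_k-1/2$.

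\begin{theorem}[Free-fermion no-go~\cite{cao}]
\label{thm:free}
Suppose that $H$ and all the $O_i$ are quadratic, and that $u_k$ and $1-u_k$
have the same law. If $h$ is a square-integrable function of
$u_{k-1},u_{k-2},\ldots$ with mean zero, and the target $y_k=z_kh$ is nonzero,
then $P_\lambda=0$.
\end{theorem}

The mechanism is the quadratic closure identified in Ref.~\cite{cao}. We
shorten the calculation by using the reflection $u_k\mapsto1-u_k$, which
reverses the target and shifts each feature by a fixed multiple of $z_k$.

\paragraph*{Discussion.---}
The factor $1/2$ in Theorem~\ref{thm:gue} is the purity of a maximally mixed
qubit. The first two inequalities in Eq.~\eqref{eq:chain} use only conjugation
invariance. Under the EDA, the same decay therefore holds for any
conjugation-invariant ensemble whose mean return probability tends to zero.
For the GUE it suffices that $d$ and $t$ both grow, at any relative speed. The
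EDA remains a hypothesis, exactly as in the original theorem. Our route does
not produce the exact finite-$d$ formula for $\bar q_t$ found in
Ref.~\cite{cao}, and the theorem does not require it.

\clearpage
\onecolumngrid
\setcounter{theorem}{0}
\setcounter{equation}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\large\bfseries Supplemental Material for\\
Elementary Proof of Exponential Forgetting in Chaotic Quantum Reservoirs}
\end{center}

Section~\ref{sec:facts} records the standard facts we use.
Section~\ref{sec:gue} proves Theorem~\ref{thm:gue}, and Sec.~\ref{sec:free}
proves Theorem~\ref{thm:free}. The notation is that of the main text.

\section{Random vectors and GUE eigenvalues}
\label{sec:facts}

The GUE density depends only on $\Tr H^2$, so $W^\dagger UW$ has the same law
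as $U$ for every fixed unitary $W$. We call this conjugation invariance.

A uniformly distributed unit vector $\xi\in\mathbb C^D$ satisfies, in any
orthonormal basis,
\begin{equation}
 \E_\xi\,|\xi_a|^2|\xi_b|^2=\frac{1+\delta_{ab}}{D(D+1)}.
 \label{eq:sphere}
\end{equation}
Indeed, a standard complex Gaussian vector $g$ has independent length and
direction. The mean of $|g_a|^2|g_b|^2$ is $1+\delta_{ab}$, and hence that of
$\|g\|^4$ is $D(D+1)$.

Let $\varphi_0,\varphi_1,\ldots$ be the Hermite functions, obtained by
Gram--Schmidt orthonormalization of $x^\ell\e^{-dx^2/4}$ in $L^2(\mathbb R)$.
Put $\Pi(x,y)=\sum_{\ell<d}\varphi_\ell(x)\varphi_\ell(y)$ and
$\varrho(x)=\Pi(x,x)$. We quote two textbook identities~\cite{agz}, rescaled to
our normalization. With $\varphi_{-1}=0$, with $E_1,\ldots,E_d$ the eigenvalues
of $H$, and for bounded measurable $f$,
\begin{align}
 \varphi_\ell'&=\frac{\sqrt d}{2}\left(\sqrt\ell\,\varphi_{\ell-1}
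   -\sqrt{\ell+1}\,\varphi_{\ell+1}\right),
 \label{eq:ladder}\\
 \E_H\sum_{a\neq b}f(E_a,E_b)
 &=\iint f(x,y)\left[\varrho(x)\varrho(y)-\Pi(x,y)^2\right]\dd x\,\dd y .
 \label{eq:pair}
\end{align}

\section{Chaotic regime: retention, purity, and return probability}
\label{sec:gue}

We first reduce performance to influence.

\begin{lemma}[Influence controls performance]
\label{lem:influence}
For every fixed $U$ and every lag-$\tau$ innovation target,
$P_\lambda\leq2\mathcal I_\tau(U)/\lambda$.
\end{lemma}

\textit{Proof.}
Put $R=\rho_k-\E_{\rm in}[\rho_k\mid\mathcal F]$. Given $\mathcal F$, the
states $\rho_k$ and $\rho_k'$ are i.i.d., so
$\mathcal I_\tau(U)=\E_{\rm in}\|R\|_2^2$. An innovation target is uncorrelated
with every bounded $\mathcal F$-measurable variable, so
$c_i=\operatorname{Cov}(\Tr O_iR,\,y_k)$. The inequalities of Cauchy--Schwarz
and Bessel give
\begin{equation}
 \|\bm c\|^2\leq\sigma_y^2\,\E_{\rm in}\sum_i(\Tr O_iR)^2
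 \leq\sigma_y^2\,\mathcal I_\tau(U).
\end{equation}
The eigenvalues of $K_\lambda$ lie in $(0,1/\lambda]$, so
Eq.~\eqref{eq:performance} gives
$P_\lambda\leq2\|\bm c\|^2/(\lambda\sigma_y^2)$.
\hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{thm:gue}.}
Steps 1--3 establish the three inequalities of Eq.~\eqref{eq:chain}, and Step 4
iterates the result.

Fix an input $u$ and a nonzero traceless Hermitian operator
$\Delta=\sum_{a=1}^n\delta_a|f_a\rangle\langle f_a|$ on $\bar A$, written in an
orthonormal eigenbasis. Choose an orthonormal basis $\chi_1,\chi_2$ of $A$ with
$\rho_{\rm in}(u)=|\chi_1\rangle\langle\chi_1|$, and put
$e_{\mu a}=\chi_\mu\otimes f_a$.

\medskip
\textit{1. From retention to purity.}
We have $\Phi_{u,U}(\Delta)=\sum_a\delta_a\omega_a$, where
$\omega_a=\Tr_A(U|e_{1a}\rangle\langle e_{1a}|U^\dagger)$ is a density matrix.
Let the unitary $V$ permute the $f_a$, with $Vf_a=f_{\pi(a)}$. Replacing $U$ by
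$(I\otimes V)^\dagger U(I\otimes V)$ replaces $\omega_a$ by
$V^\dagger\omega_{\pi(a)}V$. By conjugation invariance,
$\E_H\Tr(\omega_a\omega_b)$ therefore has one value $p$ for $a=b$ and one value
$r$ for $a\neq b$. Moreover $r\geq0$, because the $\omega_a$ are positive.
Since $\Tr\Delta=0$ implies
$\sum_{a\neq b}\delta_a\delta_b=-\sum_a\delta_a^2$,
\begin{equation}
 \E_H\|\Phi_{u,U}(\Delta)\|_2^2=(p-r)\|\Delta\|_2^2\leq p\,\|\Delta\|_2^2 .
 \label{eq:step1}
\end{equation}

\textit{2. From purity to return probability.}
Write $\psi=Ue_{11}=\sum_{\mu,a}\psi_{\mu a}e_{\mu a}$ and $s=|\psi_{11}|^2$. If
a unitary $W$ fixes $e_{11}$, then $W\psi=WUW^\dagger e_{11}$ has the same law
as $\psi$. Averaging over such $W$ shows that $\psi$ has the law of
\begin{equation}
 \psi_{11}e_{11}+\sqrt{1-s}\;\xi,
 \label{eq:isotropy}
\end{equation}
where $\xi$ is a uniform unit vector in $e_{11}^\perp$, independent of
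$\psi_{11}$. Now compare
\begin{equation}
 \Tr\omega_1^2=\sum_{\mu,\nu,a,b}
   \psi_{\mu a}\,\overline{\psi_{\mu b}}\,\psi_{\nu b}\,\overline{\psi_{\nu a}}
 \qquad\text{and}\qquad
 1=\sum_{\mu,\nu,a,b}|\psi_{\mu a}|^2|\psi_{\nu b}|^2 .
\end{equation}
The terms with $\mu=\nu$ or $a=b$ are the same in both sums. Every other term
of the first sum contains four distinct coordinates. Its mean is zero, since
reversing the sign of one coordinate other than $\psi_{11}$ preserves the law
of $\psi$. Hence
\begin{equation}
 1-p=\sum_{\mu\neq\nu,\;a\neq b}\E_H\,|\psi_{\mu a}|^2|\psi_{\nu b}|^2 .
\end{equation}
Of these $2n(n-1)$ nonnegative terms, $2(n-1)$ involve $\psi_{11}$, and we
discard them. By Eqs.~\eqref{eq:isotropy} and \eqref{eq:sphere}, each of the
remaining $2(n-1)^2=(d-2)^2/2$ terms equals $\E_H(1-s)^2/[d(d-1)]$. Using
$(d-2)^2\geq(d-1)(d-3)$ and $1-2s\leq(1-s)^2\leq1$, we find
\begin{equation}
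 1-p\geq\left(\frac12-\frac3{2d}\right)\E_H(1-s)^2
 \geq\frac12-\frac3{2d}-\E_Hs .
 \label{eq:step2}
\end{equation}

\textit{3. The return probability.}
By conjugation invariance, $s$ has the law of $|\langle\xi|U|\xi\rangle|^2$,
where $\xi$ is now a uniform unit vector in $\mathbb C^d$, independent of $H$.
In an eigenbasis of $H$,
$\langle\xi|U|\xi\rangle=\sum_a|\xi_a|^2\e^{-\ii tE_a}$.
Equations~\eqref{eq:sphere} and \eqref{eq:pair} give
\begin{equation}
 d(d+1)\,\E_Hs
 =2d+\E_H\sum_{a\neq b}\e^{-\ii t(E_a-E_b)}
 =2d+\left|\int\e^{-\ii tx}\varrho\,\dd x\right|^2
  -\sum_{\ell,m<d}\left|\int\e^{-\ii tx}\varphi_\ell\varphi_m\,\dd x\right|^2 .
 \label{eq:return}
\end{equation}
By Eq.~\eqref{eq:ladder}, the derivative of $\varrho$ telescopes:
\begin{equation}
 \varrho'=\sqrt d\sum_{\ell<d}\left(\sqrt\ell\,\varphi_{\ell-1}\varphi_\ell
   -\sqrt{\ell+1}\,\varphi_\ell\varphi_{\ell+1}\right)
 =-d\,\varphi_{d-1}\varphi_d .
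\end{equation}
Thus $\int|\varrho'|\,\dd x\leq d$ by Cauchy--Schwarz, and integration by parts
gives $|\int\e^{-\ii tx}\varrho\,\dd x|\leq d/t$. Dropping the last sum in
Eq.~\eqref{eq:return}, we obtain
\begin{equation}
 \E_Hs\leq\frac2d+\frac1{t^2}.
 \label{eq:step3}
\end{equation}

\textit{4. Iteration.}
Equations~\eqref{eq:step2} and \eqref{eq:step3} give $p\leq1/2+4/d+1/t^2$ for
all $u$ and $\Delta$. Averaging Eq.~\eqref{eq:step1} over $u$ gives the same
bound for $\bar q_t(\Delta)$. Put $\alpha=1/2+4/d+1/t^2+\varepsilon_{\rm EDA}$.
For $0\leq j\leq\tau-2$, we have $\Delta_{j+1}=\Phi_{u,U}(\Delta_j)$, where
$u=u_{k-\tau+j+1}$ is independent of $(U,\Delta_j)$. The EDA then yields
\begin{equation}
 \E\|\Delta_{j+1}\|_2^2=\E\left[\|\Delta_j\|_2^2\,q_U(\Delta_j)\right]
 \leq\alpha\,\E\|\Delta_j\|_2^2 .
\end{equation}
Since $\rho_k-\rho_k'=U[\rho_{\rm in}(u_k)\otimes\Delta_{\tau-1}]U^\dagger$ and
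$\rho_{\rm in}(u_k)$ is pure,
$2\overline{\mathcal I}_\tau=\E\|\Delta_{\tau-1}\|_2^2$. The same identity at
step $k-\tau+1$ gives $2\overline{\mathcal I}_1=\E\|\Delta_0\|_2^2$, by
stationarity. Hence
$\overline{\mathcal I}_\tau\leq\alpha^{\tau-1}\overline{\mathcal I}_1$.
Averaging Lemma~\ref{lem:influence} over $H$ proves Eq.~\eqref{eq:main}.
\hfill$\blacksquare$

\medskip
The theorem needs no lower bound on $\bar q_t$, but Step 1 also supplies one.
The state $\omega_1$ has rank at most two, so $p\geq1/2$. Also
$\sum_b\omega_b\preceq\Tr_AI=2I$, so $p+(n-1)r\leq2$. Thus
$p-r\geq1/2-3/(d-2)$, and $\bar q_t=1/2+O(1/d)$ uniformly for $t\geq\sqrt d$.

\section{Free endpoint: the reflection argument}
\label{sec:free}

\textit{Proof of Theorem~\ref{thm:free}.}
By the Majorana anticommutation relations, the map $Q\mapsto\ii[H,Q]$ preserves
the quadratic operators. Hence $Q_i=U^\dagger O_iU$ is quadratic. The tensor
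factor of $m_a$ on $A$ is the Pauli matrix $X$ for $a=1$, $Y$ for $a=2$, and
$Z$ for $a\geq3$. The only bilinear whose factor on $A$ is proportional to $Z$
is therefore $\ii m_1m_2=-Z\otimes I$. It follows that
$\zeta_i=\Tr[Q_i(Z\otimes\omega)]$ has the same value for all memory states
$\omega$.

Replace $u_k$ by $1-u_k$, and call the new features $\tilde x_{k,i}$. Since
$\rho_{\rm in}(u_k)-\rho_{\rm in}(1-u_k)=-2z_kZ$, Eq.~\eqref{eq:update} gives
$x_{k,i}-\tilde x_{k,i}=-2\zeta_iz_k$. The replacement preserves the input law
and reverses the sign of $y_k$. Thus $\E_{\rm in}y_k=0$ and
\begin{equation}
 c_i=\tfrac12\E_{\rm in}[(x_{k,i}-\tilde x_{k,i})y_k]
 =-\zeta_i\,\E_{\rm in}[z_k^2]\;\E_{\rm in}[h]=0 .
\end{equation}
Equation~\eqref{eq:performance} now gives $P_\lambda=0$.
\hfill$\blacksquare$

\end{document}
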